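# Efficient Graph-Assisted Matrix Completion at Every Cluster Separation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study exact completion of a binary rating matrix whose users form $K$ equal clusters, with a social graph as side information. Suh, Jeon and Suh gave an efficient algorithm with optimal sample complexity for every graph quality, when two clusters disagree on a constant fraction $\delta$ of the items. We let $\delta$ vanish at any rate. For $K\le4$, our parameter-free polynomial-time algorithm attains the optimal sample probability $p^*$ for every $\delta$ and every graph quality. For any fixed $K$, it attains $p^*$ if the graph permits weak clustering, and $\max\{p^*,p_c\}$ otherwise, where $p_c$ is explicit. For every $K\ge5$, $p_c$ can exceed $p^*$. We prove a low-degree lower bound that matches $p_c$, including its constant, when the graph is below the Kesten–Stigum threshold and the number of items is polynomial. The main tool is to alternate between screening items by their rating counts and spectral clustering of held-out users.**

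## I. Introduction

Matrix completion [1] is a basic tool in recommender systems, and a social graph can make up for a shortage of ratings. Ahn et al. [2] quantified this gain. For a stochastic block model with edge probabilities $\alpha$ and $\beta$, they found the optimal sample probability $p^*$ as a function of the graph quality $I_s:=(\sqrt\alpha-\sqrt\beta)^2$. Their efficient algorithm requires $I_s=\omega(1/n)$, where $n$ is the number of users. Suh, Jeon and Suh [6] removed this requirement by clustering the ratings when the graph is poor.

That analysis treats as a constant the fraction $\delta$ of items on which the clusters disagree. In a large catalogue, however, most items may be liked or disliked by everyone. Such items add noise to spectral clustering and carry no information about the clusters. This raises the question of whether $p^*$ can still be reached efficiently when $\delta\to0$.

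**Contributions:** We extend the main theorem of [6] to every $\delta$ and every fixed number $K$ of clusters (Theorem 3). For $K\le4$, there is no information-computation gap for any $(\delta,I_s)$. For $K\ge5$, a second threshold $p_c$ can become active when $I_s=O(1/n)$. We give a matching low-degree lower bound for it (Theorem 4).

**Related works:** The model of [2] has been extended to several clusters [3], general preferences [4], hypergraphs [5], hierarchies [8] and item graphs [9]. The efficient algorithms analyzed in this line start from an informative graph. The closest works are [6] and its multi-cluster sequel [7]. To our knowledge, no earlier efficient algorithm is optimal when the graph is poor and $\delta$ is arbitrary.

Screening before PCA goes back to Johnstone and Lu [10]. Jin, Ke and Wang [11] found the sharp phase transition of such a method for two Gaussian classes, and our choice of screen balances useful against useless features as theirs does. Low-degree bounds for sparse Gaussian clustering, up to logarithmic factors, appear in [12, 13]. Our lower bound uses the low-degree method [14] in the coordinate-degree form of Kunisky [15], where the bound for a graph alone is proved.

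**Notation:** "Whp" means with probability $1-o(1)$ as $n\to\infty$. *Weak recovery* means mislabeling $o(n)$ users whp. For matrices, $\|\cdot\|$ is the spectral norm. We write $x_+=\max\{x,0\}$ for a scalar expression $x$, and $\log^+x=\max\{\log x,0\}$.

## II. Problem Formulation

**Setting:** Fix $K\ge2$ and $\theta\in[0,\frac12)$. All other parameters may depend on $n$. A labeling $\sigma$ divides the users into clusters $C_1,\dots,C_K$ of size $n/K$; such a labeling is called *balanced*. Cluster $a$ has a rating vector $v_a\in\{\pm1\}^m$, and row $i$ of $M$ is $v_{\sigma(i)}$. Let $d=\delta m$ be a positive integer. The class $\mathcal M^{(\delta)}$ consists of the matrices for which any two rating vectors differ on at least $d$ items. The pairwise distances may have different orders of magnitude. As in [6], $m=\omega(\log n)$ and $\log m=o(n)$.

**Problem of interest:** Independently, each entry of $M$ is observed with probability $p$ and then flipped with probability $\theta$. This gives $Y\in\{-1,0,1\}^{n\times m}$, with $0$ for unobserved entries. We also see an independent graph $\mathcal G$ with independent edges, of probability $\alpha$ within clusters and $\beta\le\alpha$ across them. Put
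$$\lambda=np,\qquad \mu=1-2\theta,\qquad I_r=(\sqrt{1-\theta}-\sqrt\theta)^2.$$

**Performance metric:** An estimator $\psi$ achieves *exact recovery* if $\max_{M\in\mathcal M^{(\delta)}}\Pr[\psi(Y,\mathcal G)\ne M]\to0$.

## III. Main Results

Fix $\epsilon\in(0,1)$ and let
$$p^*_\epsilon:=\frac1{I_r}\max\left\{\frac{(1+\epsilon)\log n-nI_s/K}{\delta m},\ \frac{(1+\epsilon)K\log m}{n}\right\},\qquad p^*:=p^*_0.$$

**Theorem 1 (Optimal sample probability, cf. [2–5]):** *Exact recovery is possible if $p\ge p^*_\epsilon$. It is impossible if $p\le p^*_{-\epsilon}$, $\alpha=o(1)$ and $\log n\ll d\le m/K$.*

This threshold is not new, and larger constant $\delta$ is treated in the cited works. The Appendix checks that it persists when $\delta\to0$.

We place the slack $\epsilon$ as in [4, 5]. This is equivalent to the form $(1+\epsilon)p^*$ of [6] unless $nI_s/K\sim\log n$ along a subsequence. There the latter form can be insufficient: with $K=2$, $\alpha=2\log n/n$, $\beta=0$ and $m=\log^2n$, both clusters contain a user with no data with non-vanishing probability.

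**Theorem 2 (Guarantee of [6]):** *For $K=2$ and constant $\delta$, an efficient algorithm achieves exact recovery whenever $p\ge p^*_\epsilon$.*

To state our result, let $\rho=\theta+\mu/K$ and
$$\phi(t)=\frac{\rho^{1+t}}{\theta^t}+\frac{(1-\rho)^{1+t}}{(1-\theta)^t}-1,\qquad I_c:=\phi'(0)=\rho\log\frac\rho\theta+(1-\rho)\log\frac{1-\rho}{1-\theta}.$$
Define
$$p_c:=\frac1n\sup_{0<t\le1}\frac{\big(t\log(1/\delta)-\log^+(d/n)\big)_+}{\phi(t)}.$$
For $\theta=0$, set $I_c=\infty$ and $p_c=0$.

**Theorem 3 (Guarantee for every separation):** *Let $\delta$ be arbitrary and $p\ge p^*_\epsilon$. Suppose that $nI_s\to\infty$ or $p\ge(1+\epsilon)p_c$. Then Algorithm 1 achieves exact recovery. It takes only $(Y,\mathcal G,K)$ as input and runs in time polynomial in $n$ and $m$.*

**Corollary 1 (No gap):** *Algorithm 1 achieves exact recovery for every $p\ge p^*_\epsilon$ and every $I_s$ in each of the following cases:*

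1. *$K\le4$, with $\delta$ arbitrary;*
2. *$KI_c\ge I_r$, with $\delta$ arbitrary;*
3. *$\delta\ge\min\{m^{-KI_c/I_r},\sqrt{n/m}\}$.*

*Proof:* It suffices to show $np_c\le K\log m/I_r$, and we may assume $\theta>0$. Convexity gives $\phi(t)\ge tI_c$, so $np_c\le\log(1/\delta)/I_c$. Also $p_c=0$ if $\delta\ge\sqrt{n/m}$. This proves cases 2 and 3.

By convexity of relative entropy, $KI_c$ is nonincreasing in $K$. For $K=4$, substituting $y=(\mu+s)/2\ge s$ gives
$$4I_c=4\int_{\mu/2}^{\mu}\frac{y-\mu/2}{1-y^2}\,dy\ge\int_0^\mu\frac{s\,ds}{\sqrt{1-s^2}}=I_r.$$
So case 1 follows from case 2. ■

The bound $K\le4$ is the best this formula allows, since $KI_c/I_r\to4/K$ as $\theta\to\frac12$. Whenever $KI_c<I_r$, taking $d=n$ and $m=n^\gamma$ with $\gamma$ large gives
$$p_c/p^*=(1-1/\gamma)\,I_r/(KI_c)>1.\tag{1}$$

To examine whether $p_c$ is needed, we define two laws for $(Y,\mathcal G)$.

- Under $\mathbb P$, $\sigma$ is uniform among balanced labelings. Independently, each item is liked by all clusters with probability $1-K\delta$, and is disliked only by cluster $a$ with probability $\delta$ for each $a$. The data are then generated as in Section II.
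- Under $\mathbb Q$, each column of $Y$ is generated in the same way, but with its own independent $\sigma$. The graph is an independent Erdős–Rényi graph with edge probability $\bar\alpha=(\alpha+(K-1)\beta)/K$.

A *coordinate* is an entire column of $Y$ or one edge indicator. A function has *coordinate degree* at most $D$ if it is a sum of functions of at most $D$ coordinates each. This includes all polynomials of degree $D$.

**Theorem 4 (Matching low-degree bound):** *Suppose that $m\le n^{O(1)}$, that $p^*_\epsilon\le p\le(1-\epsilon)p_c$, and that the graph is below the Kesten–Stigum threshold:*
$$n(\alpha-\beta)^2\le(1-\epsilon)K^2\bar\alpha(1-\bar\alpha).$$

*(a) Any estimator that achieves exact recovery yields, with polynomial extra time, a test between $\mathbb P$ and $\mathbb Q$ with vanishing error.*

*(b) Every $f$ of coordinate degree $D=o(n/\log^5n)$ satisfies $|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|=O(\sqrt{\mathrm{Var}_{\mathbb Q}f})$.*

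**Remark 1 (What the graph buys):** In example (1), $p^*$ does not depend on $I_s$. Yet a graph with $nI_s\to\infty$, however slowly, lowers the requirement of Algorithm 1 from $p_c$ to $p^*$. The ratio approaches $K/4$ as $\gamma\to\infty$ and $\theta\to\frac12$. Theorem 4 indicates that a graph below the Kesten–Stigum threshold brings none of this gain. It is unconditional as stated, but it is only evidence of hardness for general algorithms, since the general low-degree conjecture has counterexamples [16]. ■

## IV. Proof of Theorem 3

### A. Algorithm Description

We follow the three steps of [2, 6] and add a selection step. The main change is in Step 1. Among users from a given set of clusters, items on which those clusters disagree have atypical counts of likes and dislikes. We keep the items whose counts fall in a window and use them to cluster held-out users. Each round separates a new pair of clusters.

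To *guess* means to run all possibilities in separate branches. We use three ingredients.

- $\mathrm{SC}(X)$ computes the best rank-$K$ approximation of $X$. It then partitions the rows into at most $K$ cells by a constant-factor approximation to $k$-means, for instance by trying all $K$-tuples of rows as centers.
- $\mathrm{GC}(V)$ takes the subgraph induced on $V$ and deletes the edges at vertices whose degree exceeds a cap. It applies SC to the adjacency matrix and guesses a label for each cell.
- A *window* is a square $2^s([k_1,k_1+2]\times[k_2,k_2+2])$ with integers $0\le s,k_1,k_2\le\log_2n$.

**Algorithm 1**

**Preparation.** Let $T=\binom K2$. Assign the items independently and uniformly to $2T$ batches, grouped into two *halves* of $T$ batches. Guess an integer $3\le L\le\log\log n$, and assign the users independently and uniformly to folds $F_1,\dots,F_L$, indexed modulo $L$. Guess the cap among the powers of two up to $4n$.

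**Step 1 (Initial clustering).** For each half $h$, guess which of two methods produces a labeling $\tau_h$. The graph-based method sets $\tau_h=\mathrm{GC}([n])$. The rating-based method starts from the partition $\mathcal Q$ into folds and does the following for each batch of half $h$ in turn.

1. Guess a union $U$ of cells of $\mathcal Q$ and a window $W$.
2. For each $f$, let $J_f$ be the items of the batch whose numbers $(N_+,N_-)$ of likes and dislikes from $U\setminus(F_f\cup F_{f+1})$ lie in $W$.
3. For each $f$, refine $\mathcal Q$ by the partition $\mathrm{SC}(Y_{F_f,J_f}Y_{F_{f+1},J_f}^\top)$ of $F_f$.

It ends by guessing a label for each cell.

**Step 2 (Rating vectors).** For each $h$ and each item $j$ outside half $h$, set $\hat v_{aj}=\mathrm{sign}\sum_{i:\tau_h(i)=a}Y_{ij}$, breaking ties arbitrarily.

**Step 3 (Refinement).** For each $f$, trim the classes of $\mathrm{GC}([n]\setminus F_f)$ to the size of the smallest, obtaining $V^f_1,\dots,V^f_K$. Guess $\kappa\ge0$. Give each $i\in F_f$ a label $a$ that maximizes
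$$\#\{j:Y_{ij}=\hat v_{aj}\}+\kappa\cdot\#\{\text{edges from }i\text{ to }V_a^f\}.$$
If the resulting labeling $\tau$ is balanced, record $(\tau,\hat v)$ as a candidate.

**Step 4 (Selection).** Let $e(\tau)$ count the edges within the classes of $\tau$. Output the matrix of a candidate that maximizes the score
$$c_r\,\#\{(i,j):Y_{ij}=\hat v_{\tau(i)j}\}+c_s\,e(\tau).\tag{2}$$

The weights in (2) are estimated as follows. Let $\hat\theta$ be the smallest fraction of observed ratings of a half that are outvoted in Step 2, over both halves and all branches. Let $\hat\alpha,\hat\beta$ be the edge densities within and across classes for the candidate with the largest $e(\tau)$. Define $\ell_A(x)=\frac12\log\min\{1/x,A\}$. With $A=\log\log n$, take
$$c_r=\ell_A\Big(\frac{\hat\theta}{1-\hat\theta}\Big),\qquad c_s=\begin{cases}\ell_A(\hat\beta/\hat\alpha)&\text{if }\hat\alpha-\hat\beta>\sqrt{\hat\alpha/n}\,(\log n)^{1/4},\\0&\text{otherwise.}\end{cases}$$

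The partition $\mathcal Q$ has at most $LK^T$ cells, so the guesses other than $\kappa$ create $(\log n)^{O(1)}$ branches. The outcome of Step 3 changes at only $O(n)$ values of $\kappa$. The running time is therefore polynomial.

### B. Weak Recovery in Step 1

The hypothesis $p\ge p^*_\epsilon$ reads
$$pdI_r+nI_s/K\ge(1+\epsilon)\log n,\qquad \lambda I_r/K\ge(1+\epsilon)\log m.\tag{3}$$
In particular $\lambda\ge\log m\to\infty$.

Fix a sequence of true matrices and a constant $L$ with $(1-2/L)(1+\epsilon)\ge1+\epsilon/2$. We condition on the folds and batches, which whp have the following properties:

- each fold has $(1+o(1))n/(KL)$ users of each cluster;
- each half has at least $m/3$ items;
- if $d\to\infty$, any two clusters disagree on at least $d/(4T)$ items of each batch.

It suffices to prove success along a subsequence of any given subsequence. We therefore pass to subsequences freely, and assume one of two regimes:

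- **Regime 1:** $nI_s\to\infty$.
- **Regime 2:** $nI_s=O(1)$ and $p\ge(1+\epsilon)p_c$. Here (3) gives $pd=\Omega(\log n)$.

A partition *separates* $a$ and $b$ if every cell $Q$ has $\min\{|Q\cap C_a|,|Q\cap C_b|\}=o(n)$. If a partition with $O(1)$ cells separates all pairs, labeling each cell by its plurality cluster gives weak recovery. The first lemma is standard (cf. [17]).

**Lemma 1:** *Let $S$ have identical rows within each cluster, with the rows of $a$ and $b$ at Euclidean distance $\Delta$. Then each cell $Q$ of $\mathrm{SC}(X)$ satisfies $\min\{|Q\cap C_a|,|Q\cap C_b|\}=O(\|X-S\|^2/\Delta^2)$.*

*Proof:* The rank-$K$ approximation $X_K$ satisfies $\|X_K-S\|_F^2\le8K\|X-S\|^2$. Let $\bar X$ replace each row by its $k$-means center. Since $S$ is a feasible $k$-means solution, $\|\bar X-S\|_F=O(\|X_K-S\|_F)$. Two users from $C_a$ and $C_b$ in the same cell contribute at least $\Delta^2/2$ to $\|\bar X-S\|_F^2$. ■

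For Regime 1 we use the following theorem of [19]. Suppose that all edge probabilities are at most $\alpha$. Delete the edges at any set of at most $10/\alpha$ vertices, leaving maximum degree $O(n\alpha)$. Then whp the resulting adjacency matrix is within $O(\sqrt{n\alpha})$ of the original expectation in spectral norm.

Take the cap in $[2n\alpha,4n\alpha)$. The expected number of vertices above it is at most $ne^{-n\alpha/3}=o(1/\alpha)$. Lemma 1, with $\Delta^2=\Theta(n(\alpha-\beta)^2)$, gives the bound $O(1/I_s)=o(n)$. So $\mathrm{GC}([n])$ and each $\mathrm{GC}([n]\setminus F_f)$ achieve weak recovery with the plurality labels.

Regime 2 needs two further lemmas. For $B\subseteq[K]$, write $C_B=\bigcup_{a\in B}C_a$, and call $(v_{aj})_{a\in B}$ the *pattern* of item $j$.

**Lemma 2 (Screening):** *In Regime 2, fix a batch and a set $B$ with $k:=|B|\ge2$. Along a subsequence, there are a deterministic window $W$ and a nonconstant pattern $z$ with the following property. Suppose that $U$ is independent of the ratings in the batch and $|U\triangle C_B|=o(n)$. Then whp, for every $f$, the number $g_f$ of items of pattern $z$ in $J_f$ satisfies $pg_f^2/|J_f|=\Omega(\log n)$.*

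*Proof:* Condition on $U$ and put $\lambda'=(1-2/L)\lambda$. For an item of pattern $z$,
$$\frac{\mathbb EN_\pm}{\lambda'}\to q^z_\pm:=\frac1K\sum_{a\in B}\frac{1\pm\mu z_a}2.$$
For $x=(x_+,x_-)\in(0,\infty)^2$, define
$$D_z(x)=\sum_\pm\Big(x_\pm\log\frac{x_\pm}{q^z_\pm}-x_\pm+q_\pm^z\Big).$$
Write $D_+$ and $D_-$ for the two constant patterns.

Given $x$ and a small constant $\eta$, choose $2^s\in(\eta\lambda'/4,\eta\lambda'/2]$. This yields a window such that $W/\lambda'$ contains the sup-norm ball of radius $\eta/8$ about $x$ and lies in the ball of radius $\eta$. The probability $\pi_z$ that an item of pattern $z$ is kept satisfies three estimates.

- (i) $\pi_z\le e^{-\lambda'(D_z(x)-O(\eta))}$. This follows from $\mathbb Ee^{\sum_\pm b_\pm N_\pm}\le\exp\sum_\pm(e^{b_\pm}-1)\mathbb EN_\pm$ with $b_\pm=\log(x_\pm/q_\pm^z)$. If a coordinate of $q^z$ is zero, taking the corresponding $b_\pm$ large gives $\pi_z=e^{-\omega(\lambda)}$.
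- (ii) If $x=q^z$, then $\pi_z\to1$ by Chebyshev's inequality.
- (iii) If $p\to0$ and $\theta>0$, then $\pi_z\ge e^{-\lambda'(D_z(x)+o(1))}$. Indeed, the log moment generating function divided by $\lambda'$ converges to the smooth function $\sum_\pm q^z_\pm(e^{b_\pm}-1)$. So the Gärtner–Ellis lower bound for open sets applies [20, Thm. 2.3.6].

Let $u=\lim\log(1/\delta)/\lambda'$ and $w=\lim\log^+(d/n)/\lambda'$, both finite by (3). For $\theta>0$, the assumption on $p_c$ gives
$$tu-w\le\phi(t)/(1+\epsilon/2)\qquad(0\le t\le1).\tag{4}$$

Let $m_z$ count the items of pattern $z$ in the batch. Let $z^0$ be the most frequent nonconstant pattern, so that $m_{z^0}=\Omega(d)$, and put $r=q^{z^0}$. By sign symmetry, assume that $z^0$ has $l$ negative entries with $1\le l\le k/2$. Then $r_+\ge r_-$. Note that $D_-(x)\ge D_+(x)$ whenever $x_+\ge x_-$.

For $\theta>0$, let $\Phi_t(y)$ be the expression for $\phi(t)$ with $\rho$ replaced by $\theta+y\mu$. It is nonnegative and convex in $y$, and it vanishes at $y=0$. Hence
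$$\max_x\{tD_+(x)-(1+t)D_{z^0}(x)\}=\frac kK\Phi_t\Big(\frac lk\Big)\ge\Phi_t\Big(\frac1K\Big)=\phi(t),\tag{5}$$
where the maximum is attained at $x_\pm=r_\pm^{1+t}(q_\pm^+)^{-t}$. Differentiating at $t=0$ gives $D_+(r)\ge I_c$.

*Case 1: $w=0$ or $\theta=0$.* Take $x=r$ and $z=z^0$. We have $D_\pm(r)>u$. For $\theta>0$ this holds because (4) gives $u<I_c$, and for $\theta=0$ both values are infinite. By (i), for small $\eta$, the expected number of kept items with a constant pattern is $o(d)$. By (ii), $g_f\ge m_{z^0}/2$ whp. Also $|J_f|=O(m_{z^0})$ whp. Thus $pg_f^2/|J_f|=\Omega(pd)=\Omega(\log n)$.

*Case 2: $w>0$ and $\theta>0$.* Now $m\ge d>n$ and $\lambda=O(\log m)=o(n)$, so (iii) applies. The function
$$G(x,t)=w-D_{z^0}(x)+t\big(D_+(x)-D_{z^0}(x)-u\big)$$
is affine in $t$. It is concave in $x$, because $D_+-D_{z^0}$ is affine. By (4) and (5), $\max_xG(x,t)\ge w-tu+\phi(t)>0$ on $[0,1]$. Apply the minimax theorem on a compact rectangle containing the maximizers in (5). It gives an $x$ with $G(x,0)>0$ and $G(x,1)>0$, that is,
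$$w-D_{z^0}(x)>0,\qquad 2\big(w-D_{z^0}(x)\big)>u+w-D_+(x).\tag{6}$$

We may assume $x_+\ge x_-$. Otherwise, move $x$ toward $r$ until its coordinates are equal. By convexity, this does not increase $D_{z^0}$. On the diagonal,
$$D_+\ge\frac kK-2\sqrt{q^+_+q^+_-}=\frac{kI_r}K.$$
Meanwhile $u+w=\lim\log(m/n)/\lambda'\le I_r/K$ by (3). So (6) is preserved, and it then also holds with $D_-$ in place of $D_+$.

Put $e_z=\lim\log(m_z/n)/\lambda'-D_z(x)\in[-\infty,\infty)$. Then $e_{z^0}\ge w-D_{z^0}(x)$ and $e_\pm\le u+w-D_\pm(x)$. Choose a nonconstant $z$ that maximizes $e_z$. By (6), $e_z>0$ and $2e_z>\max_{z'}e_{z'}$.

By (iii) and binomial concentration, $g_f\ge ne^{\lambda'(e_z-o(1))}$ whp. By (i) and Markov's inequality, $|J_f|\le ne^{\lambda'(\max_{z'}e_{z'}+O(\eta))}$ whp. For small $\eta$, it follows that $pg_f^2/|J_f|\ge pn\ge\log m\ge\log n$. ■

**Lemma 3 (Clustering after screening):** *Let $F,F'$ be distinct folds. Let $J$ be a fixed set of items, on $g$ of which $v_a$ and $v_b$ differ. If $pg^2/|J|=\Omega(\log n)$, then $\mathrm{SC}(Y_{F,J}Y_{F',J}^\top)$ separates $a$ and $b$ whp.*

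*Proof:* Let $y_j$ be the column $Y_{F,j}$, replaced by zero if it has more than $5\lambda$ nonzero entries. Define $y_j'$ likewise on $F'$. Since $\Pr[\mathrm{Bin}(n,p)\ge4\lambda]\le e^{-2\lambda}$ and $\lambda\ge\log m$, whp no column is changed.

By symmetry, $\mathbb Ey_j=\bar p\mu M_{F,j}$, where $p(1-e^{-2\lambda})\le\bar p\le p$. Two given entries of $y_j$ are both nonzero with a common probability that is at most $p^2$. Hence $\xi_j=y_j-\mathbb Ey_j$ satisfies
$$\mathbb E\xi_j\xi_j^\top\preceq\big(p+n(p^2-\bar p^2)\big)I\preceq2pI,\qquad \mathbb E\|\xi_j\|^2\le\lambda,\qquad \|\xi_j\|\le4\sqrt\lambda.$$
The same holds for the primed quantities. Write $\sum_jy_jy_j'^\top=S+E_1+E_2$, where
$$S=\bar p\bar p'\mu^2M_{F,J}M_{F',J}^\top,\qquad E_2=\sum_j\xi_j\xi_j'^\top,$$
and $E_1$ collects the cross terms. By independence, $\mathbb E\|E_1\|_F^2\le2|J|\lambda^2p=o((\lambda pg)^2)$.

For $E_2$ we use the matrix Bennett inequality [21, Thm. 6.1], applied to the self-adjoint dilation. For independent centered summands of norm at most $R$, with both total matrix variances of norm at most $V$, it gives
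$$\Pr[\|E_2\|\ge s]\le n\exp\Big(-\frac s{2R}\log\big(1+Rs/V\big)\Big).$$
Here $R=16\lambda$ and $V=2|J|\lambda p$. Take $s=\zeta\lambda pg$ with any fixed $\zeta>0$. By concavity of the logarithm and $g\le|J|$, the magnitude of the exponent is
$$\frac{\zeta pg}{32}\log\Big(1+\frac{8\zeta\lambda g}{|J|}\Big)\ge\frac{\zeta pg^2}{32|J|}\log(1+8\zeta\lambda)=\omega(\log n).$$
So $\|E_1+E_2\|=o(\lambda pg)$ whp.

The rows of $S$ for $a$ and $b$ differ by $2\bar p\bar p'\mu^2g$ at each coordinate in $F'\cap C_a$. Thus $\Delta^2=\Omega((\lambda pg)^2/n)$, and Lemma 1 finishes the proof. ■

We now combine the two lemmas. Maintain a graph $\Gamma$ on $[K]$, initially complete, such that $\mathcal Q$ whp separates every nonadjacent pair. If $\Gamma$ has an edge, let $B$ be a connected component with at least two vertices. Let $U$ be the union of the cells whose plurality cluster lies in $B$. Then $|U\triangle C_B|=o(n)$ whp, and $U$ depends only on earlier batches.

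Take $W$ and $z$ from Lemma 2. Since $B$ is connected, some edge $ab$ of $\Gamma$ has $z_a\ne z_b$. Each $J_f$ is independent of the ratings of $F_f\cup F_{f+1}$ in the current batch. So Lemma 3 separates $a$ and $b$ in every fold, and we delete $ab$ from $\Gamma$. After $T$ rounds no edge remains.

In both regimes, therefore, some branch yields labelings $\tau_h$ that achieve weak recovery, with $\tau_h$ independent of the ratings outside half $h$.

### C. Steps 2 and 3 Produce the True Matrix

Let $H(x,y;c)=(1-e^{-c})(x-ye^c)$. Put $H_r(c)=H(1-\theta,\theta;c)$ and $H_s(c)=H(\alpha,\beta;c)$. For independent $X\sim\mathrm{Bern}(\alpha)$ and $X'\sim\mathrm{Bern}(\beta)$,
$$\mathbb Ee^{-cM_{ij}Y_{ij}}\le e^{-pH_r(c)},\qquad \mathbb Ee^{c(X'-X)}\le e^{-H_s(c)}.\tag{7}$$
For $0\le y\le x$ and $A>1$, checking the two cases in the definition of $\ell_A$ gives
$$H\big(x,y;\ell_A(y/x)\big)\ge(1-A^{-1/2})^2(\sqrt x-\sqrt y)^2.\tag{8}$$

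In this subsection, $A$ is a large constant and $c=\ell_A(\theta/(1-\theta))$. By (3), (7) and (8), a given vote in Step 2 is wrong with probability at most
$$\exp\big(-\lambda H_r(c)/K+o(\lambda)\big)\le m^{-1-\epsilon/4}.$$
So $\hat v=v$ whp, and we may analyze Step 3 with $v$ in place of $\hat v$.

Take $\kappa=c'/c$, where $c'=\ell_A(\beta/\alpha)$ in Regime 1 and $c'=0$ in Regime 2. As in the leave-out argument of [18], the sets $V_a^f$ are independent of the ratings and edges of any $i\in F_f$. In Regime 1 they have size $(1-1/L-o(1))n/K$ and contain $o(n)$ mislabeled users. Each mislabeled user changes the Chernoff exponent by at most
$$(\alpha-\beta)(e^{c'}-1)\le\sqrt A\,(\alpha-\beta)^2/\alpha\le4\sqrt A\,I_s.$$
So in either regime, a given wrong label ties or beats the true label of $i$ with probability at most
$$\exp\big(-pdH_r(c)-(1-1/L)nH_s(c')/K+o(nI_s)\big)\le n^{-1-\epsilon/4}.$$
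By a union bound, $(\sigma,v)$ is whp a candidate.

### D. Step 4 Selects It

The next lemma is a union bound in the manner of [2], arranged to be uniform in $\delta$.

**Lemma 4:** *Let $c_r,c_s\ge0$ be deterministic, and write $H_r=H_r(c_r)$ and $H_s=H_s(c_s)$. Suppose that $H_s\ge0$ and that (3) holds with $(H_r,H_s,\epsilon/2)$ in place of $(I_r,I_s,\epsilon)$. Then whp $(\sigma,v)$ is, up to relabeling, the unique maximizer of (2) over all balanced labelings and all rating vectors.*

*Proof:* Let $P(\tau)$ count the pairs of users that are together in $\tau$ and apart in $\sigma$. By balance, the reverse count is the same. By (7), a competitor with labeling $\tau$ and matrix $M'$ ties or wins with probability at most $\exp(-pH_r\,d_H(M,M')-H_sP(\tau))$, where $d_H$ is the Hamming distance.

Put $\Lambda=\lambda H_r/K$. Let $y_{aj}\le\frac12$ be the fraction of class $a$ of $\tau$ that holds the minority true rating of item $j$. Summing the bound over all rating vectors gives
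$$e^{-H_sP(\tau)}\prod_{a,j}\big(e^{-\Lambda y_{aj}}+e^{-\Lambda(1-y_{aj})}\big).\tag{9}$$
For $\tau=\sigma$, removing the term of the true vectors leaves $(1+e^{-\Lambda})^{Km}-1\to0$.

For other $\tau$, fix a small $\eta>0$. Treating $y_{aj}\le\eta$ and $y_{aj}>\eta$ separately shows that each factor of the product is eventually at most $e^{-(1-\eta)\Lambda y_{aj}}(1+e^{-(1-2\eta)\Lambda})$. Counting disagreeing pairs of users within classes gives $(n/K)^2\sum_{a,j}y_{aj}\ge dP(\tau)$. Hence (9) is at most
$$(1+o(1))\,n^{-(1+\epsilon/4)KP(\tau)/n}.$$

Let $n_a\ge n/K^2$ be the largest intersection of class $a$ with a true cluster, and let $k=n-\sum_an_a\ge1$. Then $P(\tau)\ge\sum_an_a(n/K-n_a)$.

- If $k\le\eta n/K$, then $KP(\tau)/n\ge(1-\eta)k$. There are at most $(Kn)^k$ such partitions.
- Otherwise $KP(\tau)/n\ge k/K=\Omega(n)$. There are at most $K^n$ such partitions.

Both contributions vanish. ■

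It remains to check the estimated weights. The collection of all labelings $\tau_h$, over all branches, is independent of the other half. That half has $\Theta(m\lambda)$ observed ratings whp, and each disagrees with any fixed prediction with probability at least $\theta$. There are $2^{Km}(\log n)^{O(1)}=e^{O(m)}$ predictions to consider, so Hoeffding's inequality gives $\hat\theta\ge\theta-o(1)$. The good branch gives $\hat\theta\le\theta+o(1)$. Thus $H_r(c_r)=I_r-o(1)$ whp, also when $\theta=0$.

Since $\sigma$ is a candidate and maximizes $\mathbb Ee(\tau)$, Bernstein's inequality over $K^n$ labelings gives, whp,
$$|\hat\alpha-\alpha|+|\hat\beta-\beta|=O\big(\sqrt{\alpha/n}+1/n\big).$$
Recall also that $\sqrt{\alpha I_s}\le\alpha-\beta\le2\sqrt{\alpha I_s}$.

Suppose $nI_s\le(\log n)^{1/3}$. Passing the test in the definition of $c_s$ would force $n\hat\alpha>\sqrt{\log n}$. Then $\hat\alpha\sim\alpha$ and $\hat\alpha-\hat\beta=O(\sqrt{\alpha/n}\,(\log n)^{1/6})$, a contradiction. So $c_s=0$, which Lemma 4 allows because $nI_s=o(\log n)$.

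Suppose $nI_s>(\log n)^{1/3}$. The estimation errors are then $O((\alpha-\beta)(\log n)^{-1/6})$. The test can fail only if $nI_s=O(\sqrt{\log n})$, and then $c_s=0$ is again allowed. If it passes, then $c_s=\ell_A(\beta/\alpha)+o(1-\beta/\alpha)$, because $\ell_A$ is $A$-Lipschitz and $A=\log\log n$. On this range $|H_s'|\le\alpha-\beta$, so (8) gives $H_s(c_s)\ge(1-o(1))I_s$.

Thus $(c_r,c_s)$ lies whp in one of at most two deterministic rectangles whose corners satisfy Lemma 4. The score is linear in the weights, so the conclusion of the lemma extends from the corners to each rectangle. This proves Theorem 3. ■

## V. Proof of Theorem 4

The hypotheses give $\theta>0$, $nI_s=O(1)$ and $\log m\le\lambda\le\log(1/\delta)/I_c$. Together with (3) and $m\le n^{O(1)}$, they imply
$$d=\Omega(n),\qquad\lambda=\Theta(\log n),\qquad\delta\le n^{-\Omega(1)}.$$
The proof of Corollary 1 also shows $K\ge5$.

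### A. From Recovery to Testing

Run the estimator. Declare $\mathbb P$ if its distinct rows define a balanced partition into $K$ classes, and at least $d$ columns of $Y$ have a negative sum over some class.

Under $\mathbb P$, each pairwise distance is $\mathrm{Bin}(m,2\delta)$. So whp $M\in\mathcal M^{(\delta)}$ and the partition is correct. There are $(1+o(1))Kd$ items disliked by a cluster, and each has a negative sum with probability $1-o(1)$. The test therefore declares $\mathbb P$ whp.

Under $\mathbb Q$, fix a balanced partition. An item liked by everyone has a negative sum on some class with probability at most $Ke^{-\lambda I_r/K}\le K/m$. For any other item, the users who dislike it form at most a third of each class, except with probability $e^{-\Omega(n)}$. A negative sum then has probability $e^{-\Omega(\lambda)}$.

So the columns are counted independently, each with probability at most $\delta n^{-c}$ for a constant $c>0$. At least $d$ are counted with probability at most $(en^{-c})^d=o(K^{-n})$. A union bound over partitions proves (a).

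### B. The Low-Degree Bound

Let $L_\iota^\sigma$ be the likelihood ratio of coordinate $\iota$ given $\sigma$, relative to $\mathbb Q$. Then $d\mathbb P/d\mathbb Q=\mathbb E_\sigma\prod_\iota(1+(L_\iota^\sigma-1))$. Since $\mathbb Q$ is a product measure, the projection onto coordinate degree at most $D$ keeps the products of at most $D$ centered factors. Its squared norm is
$$\mathbb E_{\sigma,\sigma'}\sum_{k\le D}\mathsf e_k\big((\chi_\iota)_\iota\big),\qquad\chi_\iota=\mathbb E_{\mathbb Q}\big[(L_\iota^\sigma-1)(L_\iota^{\sigma'}-1)\big].\tag{10}$$
Here $\sigma'$ is an independent copy of $\sigma$, and $\mathsf e_k$ is the $k$th elementary symmetric polynomial. By Cauchy–Schwarz, it suffices to show that (10) is $O(1)$.

Put $R_{ab}=|C_a\cap C'_b|/n-1/K^2$ and $|R|^2=\sum_{a,b}R_{ab}^2$. Let $\chi$ be the common value of $\chi_\iota$ over the columns.

**Lemma 5:** *We always have $|\chi|\le n^{O(1)}$. Uniformly over $|R|\le\log^{-2}n$, we have $m|\chi|=o(1+n|R|^2)$.*

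*Proof:* Let $\mathbb E_0$ refer to an observed column $y$ of an item liked by everyone. Let $N_\pm$ be its counts and $N=N_++N_-$. If the users in $C$ dislike the item instead, the likelihood ratio is $Z_C=\prod_{i\in C}\nu^{y_i}$, where $\nu=\theta/(1-\theta)$. The average of $Z_C$ over all sets of size $n/K$ is $\bar Z=\mathbb E_0[Z_C\mid N_\pm]$. Therefore
$$\chi=\mathbb E_0\Bigg[\frac{\delta^2\bar Z^2}{1-K\delta+K\delta\bar Z}\sum_{a,b}\Big(\frac{\mathbb E_0[Z_{C_a}Z_{C_b'}\mid N_\pm]}{\bar Z^2}-1\Big)\Bigg].\tag{11}$$
The integrand is $O(\nu^{-2N})$. Since $\lambda=O(\log n)$, this proves the first claim. It also shows that the event $N>\log^2n$ contributes only $n^{-\omega(1)}$.

Now let $N\le\log^2n$. Given the counts, the rated positions are sampled without replacement. Sampling with replacement changes each conditional expectation above by a factor $1+O(N^2/n)$. Indeed, each factor in the products lies between positive constants, so collisions have probability $O(N^2/n)$ both before and after tilting by these factors. Up to such a factor,
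$$\bar Z=\Big(\frac{1-\rho}{1-\theta}\Big)^{N_+}\Big(\frac\rho\theta\Big)^{N_-},\qquad\frac{\mathbb E_0[Z_{C_a}Z_{C_b'}\mid N_\pm]}{\bar Z^2}=\prod_\pm(1+b_\pm R_{ab})^{N_\pm},$$
where $b_\pm$ depend only on $K$ and $\theta$. Because $\sum_{a,b}R_{ab}=0$, the linear terms cancel. The sum in (11) is thus $O(N^2(|R|^2+1/n))$.

For any $t\in[0,1]$, the first fraction in (11) is at most $2(\delta\bar Z)^{1+t}$. Moreover,
$$\mathbb E_0[\bar Z^{1+t};N\le\log^2n]\le(1+o(1))(1+p\phi(t))^n\le(1+o(1))e^{\lambda\phi(t)}.$$
It follows that
$$m|\chi|\le O(\log^4n)\,\frac dn\,\delta^te^{\lambda\phi(t)}\,(1+n|R|^2)+o(1).\tag{12}$$

Since $p\le(1-\epsilon)p_c$, some $t\in(0,1]$ satisfies
$$\log(1/\delta)-t^{-1}\log^+(d/n)\ge(1+\epsilon)\lambda\phi(t)/t.$$
The left side is nondecreasing in $t$, and $\phi(t)/t\downarrow I_c$ as $t\downarrow0$. So, after replacing $\epsilon$ by $\epsilon/2$, we may take $t$ above a positive constant. Then $(d/n)\delta^te^{\lambda\phi(t)}\le e^{-\epsilon\lambda\phi(t)/2}=n^{-\Omega(1)}$, and (12) proves the lemma. ■

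For an edge coordinate $\iota=\{i,i'\}$,
$$\chi_\iota=\frac{(\alpha-\beta)^2}{\bar\alpha(1-\bar\alpha)}\Big(\mathbf 1_{\sigma(i)=\sigma(i')}-\frac1K\Big)\Big(\mathbf 1_{\sigma'(i)=\sigma'(i')}-\frac1K\Big),$$
read as zero if $\alpha=\beta$. The product of the two brackets, summed over all $(i,i')\in[n]^2$, equals $n^2|R|^2$. So over the edge coordinates,
$$\Big|\sum\chi_\iota\Big|\le(1-\epsilon)K^2n|R|^2/2+O(1),\qquad\sum\chi_\iota^2=O(1).$$

Suppose $|R|\le\log^{-2}n$. For complex $z$, we have $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$. Apply Cauchy's estimate to $\prod_\iota(1+z\chi_\iota)$ on the circle of radius $r=1+\epsilon$:
$$|\mathsf e_k|\le r^{-k}\exp\Big(r\Big|\sum_\iota\chi_\iota\Big|+\frac{r^2}2\sum_\iota\chi_\iota^2\Big).$$
Lemma 5 and $m=\Omega(n)$ give $|\chi|=o(1)$, so $m\chi^2\le m|\chi|$. Hence
$$\sum_k|\mathsf e_k|=O(1)\exp\big((1-\epsilon^2+o(1))K^2n|R|^2/2\big).$$
Write $n_{ab}=|C_a\cap C_b'|$. By Stirling's formula, each such $R$ has probability
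$$\frac{((n/K)!)^{2K}}{n!\prod_{a,b}n_{ab}!}=O\big(n^{-(K-1)^2/2}\big)\exp\big(-(1-o(1))K^2n|R|^2/2\big).$$
The tables $(n_{ab})$ lie in a translate of a fixed lattice of dimension $(K-1)^2$. The resulting Gaussian sum is $O(1)$.

Finally, Hoeffding's inequality gives $\Pr[|R|>\log^{-2}n]\le e^{-\Omega(n/\log^4n)}$. On that event, $\sum_{k\le D}|\mathsf e_k|\le n^{O(D)}=e^{o(n/\log^4n)}$. Its contribution to (10) vanishes, which proves (b). ■

## VI. Discussion

The absence of an information-computation gap found in [6] holds at every cluster separation for up to four clusters. With five or more clusters, the graph can have a computational role even where it has no statistical one.

Several questions remain open. When $p_c>p^*$, we have not determined the best efficient threshold for graphs above the Kesten–Stigum threshold with $nI_s=O(1)$, or for superpolynomial $m$. Theorem 3 still gives an upper bound in both cases. A reduction from a standard hard problem would strengthen Theorem 4. Lastly, the enumeration in Algorithm 1 is designed for the proof, and we have not tested it in practice.

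## Appendix: Proof of Theorem 1

Achievability follows from Lemma 4 and (8), by maximizing (2) exhaustively.

For the converse, let $P,P'$ be product laws exchanged by an involution. Suppose that their factors have Bhattacharyya coefficients $b_i\ge\frac12$, and put $b=\prod_ib_i$. Under the law $\sqrt{PP'}/b$, the variable $X=\log(P/P')$ has mean zero. Since $\sqrt{xy}\log^2(x/y)\le4(\sqrt x-\sqrt y)^2$, its variance is at most $\sum_i8(1-b_i)/b_i\le16\log(1/b)$. Jensen's inequality gives
$$\sum\min\{P,P'\}=b\,\mathbb Ee^{-|X|/2}\ge b\,e^{-2\sqrt{\log(1/b)}}.\tag{13}$$

Give each cluster $\lceil d/2\rceil$ items that it alone dislikes. This uses at most $m/2+K$ items. The hypotheses imply $p=o(1)$ and one of the following two cases.

*Case 1: $\lambda I_r/K\le(1-\epsilon)\log m$.* Reveal $\sigma$, and let the ratings of cluster 1 on the remaining items be independent uniform signs. By (13), the Bayes rule errs on each such item independently with probability at least $m^{-1+\epsilon-o(1)}$. So it fails whp.

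*Case 2: $pdI_r+nI_s/K\le(1-\epsilon)\log n$.* Set the remaining ratings to $+1$ and draw $\sigma$ uniformly. Let $V$ contain $\lceil n^{1-\epsilon/2}\rceil$ users from each of $C_1$ and $C_2$. For $i\in V$, consider its ratings and its edges to $(C_1\cup C_2)\setminus V$. By (13), these data are at least as likely under the opposite label with probability at least $n^{-1+\epsilon-o(1)}$, independently over $i$. So whp both clusters contain such a user.

Swap one such pair. The edges inside $V$ are independent of this choice, and the swap changes their law by squared Hellinger distance $O(|V|I_s)=o(1)$. The swapped labeling thus has likelihood at least $1-o(1)$ times that of $\sigma$. The posterior probability of $\sigma$ is then at most $2/3$ whp, so every estimator errs with probability at least $1/3-o(1)$. ■
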